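# Spurious Equilibria of Double Successive Over-Relaxation Q-Learning with a Correction for Every Relaxation Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—Double successive over-relaxation (SOR) Q-learning trains two tables, each from the other. Its existing theory requires the relaxation factor $w$ to respect a bound set by self-loop probabilities, but in practice $w$ is tuned freely. We ask whether the tables must be correct when they converge. They need not be. For discount factor $\gamma$ and given transition probabilities, some reward function produces a wrong equilibrium if and only if $(w-2)/(w\gamma)$ is an eigenvalue of the transition matrix of a randomized policy. This can happen exactly when $2/(1+\gamma)\le w\le 2/(1-\gamma)$, and testing for it is NP-hard. For every $w$ in the interior of this interval, we give a two-state problem in which the algorithm converges almost surely to wrong values from every initialization. With four states, both tables learn the same wrong action. Finally, we show that exchanging the roles of the tables in the relaxation term removes the defect. The corrected algorithm converges almost surely for every $w>0$, with no assumption on self-loops or on boundedness of the iterates.

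## I. Introduction

Q-learning [1] computes an optimal policy of a Markov decision process (MDP) from sampled transitions. It can be slow when the discount factor is near one [2], and the maximum in its update biases it upward. Double Q-learning [3] addresses the bias by letting one table select an action and a second table evaluate it. SOR Q-learning (SORQL) [5], which builds on the method of Reetz [4], addresses the speed through a relaxation factor $w$.

Shreyas [6] combined the two ideas in double SOR Q-learning (DSORQL). The convergence analysis in [6] assumes that the iterates are bounded and that $w\le w^*$, where $w^*$ depends on the smallest self-loop probability. One state-action pair without a self-loop forces $w^*=1$. In the experiments of [6], $w$ is instead found by trial, and values such as $1.1$ and $1.3$ work well.

Tuning by trial is reasonable if a bad $w$ reveals itself through oscillation or blow-up. This suggests a question: *if the two tables of DSORQL settle down, must they be right?* Each ingredient points to a positive answer. The fixed-point equation of SORQL has only the correct solution for every $w>0$, and the same is true of double Q-learning. We show that the answer for their combination is negative, determine exactly when wrong solutions exist, and give a modification that has none.

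### A. Related Works and Brief Literature Review

The closest result is that of Ren et al. [7]. They show that double Q-learning can have several approximate fixed points when an approximation error is injected at every iteration. Those points depend on the injected error, the iterates can escape from them, and each is the value of a randomized policy. The equilibria found here occur with exact tables and vanishing step-sizes. They can attract the iterates with probability one (w.p.1), and they can lie below the value of every policy.

Finite-time and mean-squared error analyses of double Q-learning [8], [9] concern $w=1$. The convergence theorems in [5], [6] require $w\le w^*$. For a single table, the SOR operator coincides with Baird's advantage learning operator, and Bellemare et al. [10] prove that exact synchronous iteration of a damped form of it preserves optimality. Saha et al. [11] prove convergence under Markovian sampling for a different advantage-based method with a single estimator. We know of no earlier description of the equilibria of DSORQL, and of no over-relaxed double estimator proved to converge for all $w$.

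Several of our tools are borrowed. The comparison between two greedy policies comes from [3], and normalization by a running maximum comes from [13]. The use of Poisson's equation is standard [14]. The argument that noise drives iterates away from an unstable point follows [15], [16]. For a single action, our correction has the form of classical SOR applied to a doubled linear system, a device of Golub and Varga [12].

The contributions are the following.

- The existence of wrong equilibria of DSORQL is characterized by an eigenvalue condition, which gives the exact range of $w$ in which they occur (Theorem 1 and Corollary 1). The condition is NP-hard to test (Theorem 2).
- Throughout the interior of this range, DSORQL can converge w.p.1 to wrong values and a wrong policy from every initialization (Theorem 3 and Corollary 2). A wrong equilibrium can also attract the iterates along a single trajectory (Theorem 4).
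- A crossed version of DSORQL is shown to converge w.p.1 for every $w>0$, with a rate along a single trajectory (Theorem 5).

Section II fixes notation, and Section III states the crossed algorithm. Section IV contains the results and proofs. Section V evaluates the examples numerically, and Section VI concludes.

## II. Preliminaries

Let $S$ and $\mathcal A$ be finite sets of states and actions. Action $a$ in state $i$ leads to state $j$ with probability $p^j_{ia}$ and reward $r^j_{ia}$. Put $r(i,a)=\sum_jp^j_{ia}r^j_{ia}$, and fix $0<\gamma<1$ and $w>0$. Norms are maximum norms, and inequalities between vectors are componentwise. A vector in $\mathbb R^S$ is also regarded as a table that is constant in the action.

For $x\in\mathbb R^S$ and a table $Q$, define
$$
Hx(i,a)=r(i,a)+\gamma\sum_jp^j_{ia}x(j),\qquad Fx=wHx+(1-w)x,\qquad \mathcal MQ(i)=\max_aQ(i,a).
$$
The optimal value $V^*$ is the fixed point of the $\gamma$-contraction $\mathcal MH$. The SOR operator of [5] is $U_w=F\mathcal M$, and $w^*=\min_{i,a}(1-\gamma p^i_{ia})^{-1}$. If $Q=U_wQ$, then $V=\mathcal MQ$ satisfies $V=w\mathcal MHV+(1-w)V$, so $V=V^*$. Hence $Q^*_w=FV^*$ is the only fixed point of $U_w$, for every $w>0$.

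A policy $\pi$ is stationary and may be randomized. Write $V^\pi$ for its value, $P_\pi$ for its transition matrix, and $\pi Q(i)=\sum_a\pi(a|i)Q(i,a)$. It is *greedy* for $Q$ if $\pi Q=\mathcal MQ$. Note that
$$
\pi Fx-\pi Fy=L_\pi(x-y),\qquad L_\pi=(1-w)I+w\gamma P_\pi .
$$
Two constants will recur:
$$
c=1-w+w\gamma,\qquad \lambda_w=\frac{w-2}{w\gamma}.
$$

DSORQL keeps tables $Q^A_n,Q^B_n$ and deterministic greedy policies $\pi^A_n,\pi^B_n$ for them, with ties broken by a fixed rule. Its two *double estimates* of $V^*$ are
$$
X_n=\pi^A_nQ^B_n,\qquad Y_n=\pi^B_nQ^A_n .
$$
At step $n\ge1$ it receives $z_n=(i_n,a_n,j_n,T_n)$, consisting of a transition and an independent fair coin $T_n\in\{A,B\}$. Only the entry $e_n=(T_n,i_n,a_n)$ changes:
$$
Q^{T_n}_{n+1}(i_n,a_n)=(1-\beta_n)Q^{T_n}_n(i_n,a_n)+\beta_n\tau_n. \tag{1}
$$
With $r_n=r^{j_n}_{i_na_n}$, the target is
$$
\tau_n=\begin{cases}w\,(r_n+\gamma X_n(j_n))+(1-w)X_n(i_n),&T_n=A,\\ w\,(r_n+\gamma Y_n(j_n))+(1-w)Y_n(i_n),&T_n=B.\end{cases} \tag{2}
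$$
The initial tables are arbitrary and deterministic, and $\mathcal G_n=\sigma(z_1,\dots,z_{n-1})$.

**Note 1.** The pseudocode in [6] prints $Q^A$ as the selecting table in both branches. We use the symmetric rule (2). It is the rule required by the symmetry argument in [6, Theorem 3], and it reduces to double Q-learning at $w=1$, as [6] intends.

**Definition 1.** A pair $(Q^A,Q^B)$ is an *equilibrium* if there are policies $\pi^A,\pi^B$, greedy for $Q^A,Q^B$ respectively, such that
$$
Q^A=Fx,\qquad Q^B=Fy,\qquad\text{where } x=\pi^AQ^B,\quad y=\pi^BQ^A. \tag{3}
$$
It is *spurious* if it differs from $(Q^*_w,Q^*_w)$.

Randomized policies are allowed because the iterates may alternate between tied actions. Remark 2 shows that this definition covers the possible limits of the algorithm.

We close the section with two known results.

**Lemma 1** ([17, Theorem 2]). *Let $z_n$ be a finite, irreducible, aperiodic Markov chain. Let $\beta_n>0$ be deterministic and nonincreasing, with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. If all eigenvalues of the stationary mean of the matrices $\Xi(z)$ have negative real part, then $(I+\beta_n\Xi(z_n))\cdots(I+\beta_1\Xi(z_1))\to0$ w.p.1.*

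The result in [17] is stated for a negative definite mean. Lyapunov's theorem reduces the form above to it by a change of basis.

**Lemma 2** ([18], [19]). *A real square matrix $\Theta$ has a nonpositive principal minor if and only if some $\zeta\ne0$ satisfies $\zeta_i(\Theta\zeta)_i\le0$ for all $i$. For rational matrices, deciding this property is NP-complete.*

## III. Proposed Algorithm

The relaxation term is the term multiplied by $1-w$. The proposed algorithm exchanges $X_n(i_n)$ and $Y_n(i_n)$ in the two relaxation terms of (2). Every state value in the target is still selected by one table and evaluated by the other.

---
**Algorithm 1: Crossed Double SOR Q-Learning (C-DSORQL)**

**Require:** $Q^A_1,Q^B_1$, $w>0$, step-sizes $\beta_n$, and a set $\mathcal R\ni1$ of refresh times.

For $n=1,2,\dots$:

1. If $n\in\mathcal R$, make $\pi^A_n,\pi^B_n$ greedy for $Q^A_n,Q^B_n$. Otherwise keep the previous policies.
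2. Observe $(i_n,a_n,j_n,r_n)$ and toss $T_n$.
3. If $T_n=A$, set $\tau_n=w\big(r_n+\gamma Q^B_n(j_n,\pi^A_n(j_n))\big)+(1-w)\,Q^A_n(i_n,\pi^B_n(i_n))$.
4. If $T_n=B$, set $\tau_n=w\big(r_n+\gamma Q^A_n(j_n,\pi^B_n(j_n))\big)+(1-w)\,Q^B_n(i_n,\pi^A_n(i_n))$.
5. Apply (1).

---

**Remark 1.** For Algorithm 1, the equations corresponding to (3) are $Q^A=wHx+(1-w)y$ and $Q^B=wHy+(1-w)x$. Then $x=\pi^AQ^B$ becomes $x=\pi^AHy$, and similarly $y=\pi^BHx$. Thus $w$ cancels, leaving the equations of double Q-learning. No such cancellation occurs in (3).

## IV. Theoretical Analysis

We consider two sampling schemes.

**(A1)** *Independent sampling.* The pairs $(i_n,a_n)$ are drawn uniformly from $S\times\mathcal A$, independently of the past, and the policies are refreshed at every step. The step-sizes $\beta_n\in(0,1]$ are deterministic, with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$. Put $b_n=\beta_n/(2|S||\mathcal A|)$ and $\rho=0$.

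**(A2)** *A single trajectory.* We have $i_{n+1}=j_n$, and actions follow a fixed policy $\mu$ with full support and irreducible $P_\mu$. The policies $\pi^A_n,\pi^B_n$ are refreshed when $n$ is a perfect square. The step-size is $\beta_n=1/N_n(e_n)$, where $N_n(e)=|\{k\le n:e_k=e\}|$. Put $b_n=1/(n+1)$ and fix $\rho\in[0,1/2)$.

Since boundedness is not assumed, errors are measured against
$$
G_n=1+\max_{k\le n}\max\{\|Q^A_k\|,\|Q^B_k\|\},\qquad g_n=n^{-\rho}G_n .
$$
Asymptotic notation is understood along a sample path. We will repeatedly use the implication
$$
\|Q^A_n\|,\|Q^B_n\|\le O(1)+o(G_n)\quad\Longrightarrow\quad\sup_nG_n<\infty. \tag{4}
$$
It holds because the hypothesis and the monotonicity of $G_n$ give $G_n\le O(1)+G_n/2$.

**Lemma 3.** *Let $\sigma>\rho$, and let $\phi_n$ be a real sequence.*

*(a) If $\phi_{n+1}\le\max\{(1-\sigma b_n)\phi_n+b_n\,o(g_n),\ o(g_n)\}$ for large $n$, then $\limsup\phi_n/g_n\le0$.*

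*(b) If $\phi_{n+1}=(1-\sigma b_n)\phi_n+g_n\xi_n$ and $\sum\xi_n$ converges, then $\phi_n=o(g_n)$.*

*Proof.* Fix $\sigma'\in(\rho,\sigma)$. Under either scheme, $g_{n+1}\ge(1-\sigma'b_n)g_n$ for large $n$.

(a) Given $\epsilon>0$, put $t_n=\max\{\phi_n-\epsilon g_n,0\}$. The hypothesis and the last inequality give $t_{n+1}\le(1-\sigma b_n)t_n$ for large $n$. Since $\sigma>\sigma'$ and $\sum b_n=\infty$, we get $t_n/g_n\to0$.

(b) Take $n_0$ large, and put $\Pi_n=\prod_{k=n_0}^{n-1}(1-\sigma b_k)$ and $\alpha_n=g_n/\Pi_{n+1}$. Under either scheme, $\alpha_n$ increases to infinity. Kronecker's lemma gives
$$
\phi_{n+1}/\Pi_{n+1}=\phi_{n_0}+\sum_{k=n_0}^n\alpha_k\xi_k=o(\alpha_n).
$$
Hence $\phi_{n+1}=o(g_n)=o(g_{n+1})$. ∎

The next lemma expresses both tables through running averages of the double estimates:
$$
x_{n+1}=(1-b_n)x_n+b_nX_n,\qquad y_{n+1}=(1-b_n)y_n+b_nY_n,\qquad x_1=y_1=0. \tag{5}
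$$
Clearly $\|x_n\|,\|y_n\|\le G_n$.

**Lemma 4.** *Under (A1) or (A2), w.p.1, the iterates of DSORQL satisfy*
$$
Q^A_n=Fx_n+o(g_n),\qquad Q^B_n=Fy_n+o(g_n), \tag{6}
$$
*and those of C-DSORQL satisfy*
$$
Q^A_n=wHx_n+(1-w)y_n+o(g_n),\qquad Q^B_n=wHy_n+(1-w)x_n+o(g_n). \tag{7}
$$

*Proof.* Fix an entry $e$. Write $Q_n(e)$ for its value and $R(x_n,y_n)$ for the approximation claimed for it. For a possible sample $z$, let $J_n(z)$ be the target minus $Q_n(e)$ if $z$ updates $e$, and zero otherwise. The function $J_n$ is $\mathcal G_n$-measurable, and $\|J_n\|\le CG_n$ for a deterministic $C$.

Let $\nu$ be the stationary law of $z_n$, and let $\nu_e>0$ be the probability under $\nu$ that $e$ is updated. Averaging over the next state gives
$$
\nu J_n=\nu_e\big(R(X_n,Y_n)-Q_n(e)\big).
$$
Since $R$ is affine, (1) and (5) show that $E_n=Q_n(e)-R(x_n,y_n)$ satisfies
$$
E_{n+1}=(1-b_n)E_n+\frac{b_n}{\nu_e}\big(J_n(z_n)-\nu J_n\big)+\Big(\beta_n-\frac{b_n}{\nu_e}\Big)J_n(z_n). \tag{8}
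$$
Put $f_n=b_nJ_n/g_n$. By Lemma 3(b), it suffices to show that $\sum(f_n(z_n)-\nu f_n)$ converges and that the last term of (8), divided by $g_n$, is summable.

Under (A1), the last term vanishes and the series is a martingale bounded in $L^2$.

Under (A2), $z_n$ is a finite irreducible Markov chain, with transition matrix $\mathsf P$, say. Thus $N_n(e)=\nu_en+o(n^{1/2+\epsilon})$ w.p.1, for every entry and every $\epsilon>0$. The last term of (8), divided by $g_n$, is then $O(n^{\rho-3/2+\epsilon})$, which is summable for small $\epsilon$.

For the series, put $h_n=(I-\mathsf P+\mathbf 1\nu)^{-1}f_n$, so that $f_n-\nu f_n=h_n-\mathsf Ph_n$. Then
$$
f_n(z_n)-\nu f_n=\big[h_n(z_n)-\mathsf Ph_n(z_{n-1})\big]+\big[\mathsf Ph_n(z_{n-1})-\mathsf Ph_{n+1}(z_n)\big]+\mathsf P(h_{n+1}-h_n)(z_n).
$$
The first bracket is a martingale difference bounded by a deterministic multiple of $n^{\rho-1}$, so its sum converges. The second bracket telescopes.

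It remains to sum the last term. Since $\beta_n=O(1/n)$, one step changes the tables and $G_n$ by $O(G_n/n)$. Hence $\|f_{n+1}-f_n\|=O(n^{\rho-2})$ unless $n+1$ is a square. At squares it is $O(n^{\rho-1})$. Both $\sum n^{\rho-2}$ and $\sum k^{2\rho-2}$ are finite, which completes the proof. ∎

**Remark 2.** Under (A1), w.p.1, any limit $(Q^A,Q^B)$ of DSORQL is an equilibrium. Indeed, $\pi^A_n$ is eventually greedy for $Q^A$. So $X_n$, and hence $x_n$, approaches the compact convex set $\{\pi Q^B:\pi\text{ greedy for }Q^A\}$. The symmetric statement holds for $y_n$. Passing to a limit point of $(x_n,y_n)$ in (6) gives (3).

### A. Equilibria of DSORQL

**Theorem 1.** *Fix the transition probabilities, $\gamma$ and $w>0$.*

*(a) Some reward function admits a spurious equilibrium if and only if $\lambda_w$ is an eigenvalue of $P_\pi$ for some randomized policy $\pi$.*

*(b) At every spurious equilibrium, $x\ne y$ and $(x+y)/2\le V^{\bar\pi}$, where $\bar\pi=(\pi^A+\pi^B)/2$.*

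*Proof.* Consider an equilibrium. Put $D=x-y$, $L_A=L_{\pi^A}$ and $L_B=L_{\pi^B}$. If $D=0$, then $Q^A=Q^B$ and $x=\mathcal MQ^A$, so both tables equal $Q^*_w$. Conversely, $x=y=V^*$ at $(Q^*_w,Q^*_w)$. Thus the equilibrium is spurious exactly when $D\neq0$.

Greediness gives $\pi^AQ^B\le\pi^BQ^B$ and $\pi^BQ^A\le\pi^AQ^A$. Inserting these in $D=\pi^AQ^B-\pi^BQ^A$ gives $-L_AD\le D\le-L_BD$, that is,
$$
(I+L_B)D\le0\le(I+L_A)D. \tag{9}
$$
At each state we can therefore mix $\pi^A$ and $\pi^B$ to obtain a policy $\pi$ with $(I+L_\pi)D=0$. This equation says $P_\pi D=\lambda_wD$, which proves necessity in (a).

For sufficiency, let $P_\pi D=\lambda_wD$ with $D\neq0$. Choose actions $\pi^A(i)$ and $\pi^B(i)$ that respectively maximize and minimize $\sum_jp^j_{ia}D(j)$. Then (9) holds. Take $x=D$ and $y=0$, and define
$$
w\,r(i,\pi^A(i))=D(i),\qquad w\,r(i,\pi^B(i))=-L_BD(i).
$$
If $\pi^A(i)=\pi^B(i)$, then (9) holds with equality at $i$, so the two definitions agree. They give $\pi^AFy=x$ and $\pi^BFx=y$. Moreover,
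$$
\pi^AFx-\pi^BFx=(I+L_A)D\ge0,\qquad \pi^BFy-\pi^AFy=-(I+L_B)D\ge0 .
$$
Give all remaining actions sufficiently negative rewards. Then $\pi^A$ and $\pi^B$ are greedy for $Fx$ and $Fy$, so $(Fx,Fy)$ is a spurious equilibrium.

For (b), put $m=(x+y)/2$. We have $x=\pi^AFm-L_AD/2$ and $y=\pi^BFm+L_BD/2$. Averaging these identities and using (9) gives
$$
w(\bar\pi Hm-m)=\tfrac14(L_A-L_B)D\ge0 .
$$
Iterating the monotone contraction $\bar\pi H$ yields $m\le V^{\bar\pi}$. ∎

**Corollary 1.** *Let $0\le p<1$. There is an MDP with all $p^i_{ia}\ge p$ that has a spurious equilibrium if and only if*
$$
\frac{2}{1+\gamma-2\gamma p}\le w\le\frac{2}{1-\gamma}.
$$

*Proof.* The inequalities are equivalent to $2p-1\le\lambda_w\le1$. Each $P_\pi$ equals $pI+(1-p)P'$ for a stochastic matrix $P'$, so its real eigenvalues lie in $[2p-1,1]$. Every point of this interval is an eigenvalue of a symmetric two-state chain with diagonal at least $p$. Apply Theorem 1, regarding that chain as an MDP with one action. ∎

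The lower endpoint exceeds $1/(1-\gamma p)$, so there is no conflict with the theorems of [6]. The next result shows that, even with a known model, it is hard to tell whether a given $w$ is safe.

**Theorem 2.** *Fix rational $\gamma$ and $w$ with*
$$
\frac2{1+\gamma}<w<\frac2{1-\gamma}. \tag{10}
$$
*Given rational transition probabilities with two actions, it is NP-hard to decide whether some reward function admits a spurious equilibrium.*

*Proof.* Put $\lambda=\lambda_w\in(-1,1)$. By Theorem 1, the question is whether some $D\ne0$ has the following property: at every state $i$, the number $\lambda D(i)$ lies between the two numbers $\sum_jp^j_{ia}D(j)$.

First suppose $\lambda<0$. Given a rational square matrix $\Theta$, put $\Theta'=\Theta+\lambda I$. Choose the least $\ell\ge1$ with $|\lambda|^\ell\sum_k|\Theta'_{ik}|\le1$ for all $i$. It is bounded by a polynomial in the input length. Choose $t_{ik}\in\{\ell,\ell+1\}$ so that $\Theta'_{ik}\lambda^{t_{ik}}\ge0$.

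The MDP has an absorbing state $\dagger$ and states $(k,t)$, where $k$ indexes the rows of $\Theta$ and $0\le t\le\ell+1$. Its transitions are as follows.

- For $t\ge1$, both actions lead from $(k,t)$ to $(k,t-1)$.
- At $(i,0)$, the first action leads to $\dagger$.
- At $(i,0)$, the second action leads to $(k,t_{ik})$ with probability $\Theta'_{ik}\lambda^{t_{ik}}$, and to $\dagger$ with the remaining probability.

The conditions at $\dagger$ and at the states with $t\ge1$ say that $D(\dagger)=0$ and $D(k,t)=\lambda^{-t}\zeta_k$ for some vector $\zeta$. The condition at $(i,0)$ then says that $\lambda\zeta_i$ lies between $0$ and $(\Theta'\zeta)_i$. Since $\lambda<0$, this is equivalent to $\zeta_i(\Theta\zeta)_i\le0$. Lemma 2 gives the claim.

If $\lambda\ge0$, carry out the construction for $-1/2$, and then replace each transition matrix $P$ by $(1-s)I+sP$ with $s=2(1-\lambda)/3$. The new matrix has eigenvalue $\lambda$ exactly when the old one has eigenvalue $-1/2$. ∎

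### B. Convergence of DSORQL to Spurious Equilibria

Spurious equilibria would matter little if the iterates avoided them. In the following example they are the only possible outcomes.

Let $\mathsf M_q$ have states $1,2$ and actions *stay* and *move*. Staying keeps the state. Moving changes it with probability $q$ and keeps it otherwise. The reward is $1$ when the state changes and $0$ otherwise. Moving is the only optimal action, and $V^*=q/(1-\gamma)$ in both states. Define
$$
q_w=\frac{1+c}{2w\gamma},\qquad x^\circ=\frac{(1,\,c)}{\gamma(1-c)},\qquad y^\circ=\frac{(c,\,1)}{\gamma(1-c)} .
$$
Under (10), we have $|c|<1$ and $0<q_w<1$.

**Theorem 3.** *Suppose (10) and (A1) hold, and let $q_w<q<\min\{1,2q_w\}$. From any initial tables, DSORQL on $\mathsf M_q$ converges w.p.1. Its limit is one of the two spurious equilibria $(Fx^\circ,Fy^\circ)$ and $(Fy^\circ,Fx^\circ)$. In both states,*
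$$
\frac{x^\circ+y^\circ}2=\frac{q_w}{1-\gamma}<V^* .
$$

*Proof.* Put $\eta=w\gamma q$ and $\kappa=2\eta-c$. The conditions on $q$ give
$$
\kappa>1,\qquad |c-\eta|<1. \tag{11}
$$
Let $u_n=\gamma(x_n(1)-x_n(2))$ and $v_n=\gamma(y_n(1)-y_n(2))$. Direct computation gives
$$
\begin{aligned}
Fx_n(i,\text{stay})&=cx_n(i),\\
Fx_n(1,\text{move})&=cx_n(1)+wq(1-u_n),\\
Fx_n(2,\text{move})&=cx_n(2)+wq(1+u_n).
\end{aligned} \tag{12}
$$
Let $s_n(i)$ be the indicator that $\pi^A_n$ stays at $i$. By (6), there is a sequence $0\le\epsilon_n=o(G_n)$ such that $s_n(1)=1$ when $u_n>1+\epsilon_n$, and $s_n(1)=0$ when $u_n<1-\epsilon_n$. The same holds for $s_n(2)$ with $-u_n$ in place of $u_n$. Also,
$$
\begin{aligned}
X_n(1)&=cy_n(1)+wq\,(1-s_n(1))(1-v_n)+o(G_n),\\
X_n(2)&=cy_n(2)+wq\,(1-s_n(2))(1+v_n)+o(G_n).
\end{aligned} \tag{13}
$$
Consequently,
$$
u_{n+1}=u_n+b_n\big[-u_n-\kappa v_n-\eta s_n(1)(1-v_n)+\eta s_n(2)(1+v_n)+o(G_n)\big]. \tag{14}
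$$
Each of these statements has a counterpart with the tables exchanged. Enlarge $\epsilon_n=o(G_n)$ so that it bounds all the error terms, and also the increments of $u_n$ and $v_n$, which are $O(b_nG_n)$.

*Step 1: the iterates are bounded.* Put $M_n=\max\{|u_n|,|v_n|\}$ and $\sigma=1-|c-\eta|$. If $|u_n|\le1+\epsilon_n$, then $|u_{n+1}|\le1+2\epsilon_n$. If $u_n>1+\epsilon_n$, then $s_n=(1,0)$, and (14) gives
$$
0<u_{n+1}\le(1-b_n)u_n+b_n\big[(c-\eta)v_n-\eta+\epsilon_n\big]\le(1-\sigma b_n)M_n+b_n\epsilon_n .
$$
The remaining cases are symmetric. Hence
$$
M_{n+1}-1\le\max\{(1-\sigma b_n)(M_n-1)+b_n\epsilon_n,\ 2\epsilon_n\},
$$
and Lemma 3(a) gives $M_n\le1+o(G_n)$.

By (13), both $\|X_n-cy_n\|$ and $\|Y_n-cx_n\|$ are now at most $2wq+o(G_n)$. Apply Lemma 3(a) to $\max\{\|x_n\|,\|y_n\|\}-2wq/(1-|c|)$, with $\sigma=1-|c|$. Together with (6) and (4), this shows that $G_n$ is bounded. Thus $\epsilon_n\to0$ and $\limsup M_n\le1$.

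*Step 2: $u_n+v_n\to0$.* Fix $\delta>0$. If $n$ is large and $u_n+v_n\ge\delta$, then $u_n,v_n\ge-1+\delta/2$, so neither policy stays at state 2. Also $1-u_n\ge-o(1)$ and $1-v_n\ge-o(1)$. Adding (14) to its counterpart shows that $u_n+v_n$ then decreases by at least $\delta b_n$. The increments tend to zero and $\sum b_n=\infty$, so $\limsup(u_n+v_n)\le\delta$. The lower bound is symmetric.

*Step 3: $u_n$ tends to $1$, $-1$ or $0$.* Suppose $\limsup u_n>0$, and fix $0<\delta<\min\{1/3,\limsup u_n\}$. If $n$ is large and $\delta\le u_n\le1-\delta$, then $s_n=(0,0)$, and Step 2 gives
$$
u_{n+1}-u_n=b_n\big[(\kappa-1)u_n+o(1)\big]\ge b_n(\kappa-1)\delta/2 .
$$
Starting from a sufficiently late time with $u_n\ge\delta$, the sequence therefore reaches $1-\delta$. Its increments are smaller than $\delta$, so it never again falls below $1-2\delta$. As $\delta$ is arbitrary, $u_n\to1$. In the same way, $\liminf u_n<0$ implies $u_n\to-1$.

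*Step 4: identification of the limit.* Suppose $u_n\to1$, so that $v_n\to-1$. Let $t=c/(\gamma(1-c))$, which solves $t=c(t+1/\gamma)$. Then (13) and its counterpart give
$$
X_n(2)-t=c\,(y_n(1)-t)+o(1),\qquad Y_n(1)-t=c\,(x_n(2)-t)+o(1).
$$
By Lemma 3(a), $\max\{|x_n(2)-t|,|y_n(1)-t|\}\to0$. Hence $(x_n,y_n)\to(x^\circ,y^\circ)$, and the tables tend to $(Fx^\circ,Fy^\circ)$. This limit is an equilibrium by Remark 2. It is spurious because, by (12), $Fx^\circ$ gives both actions the same value at state 1. If $u_n\to-1$, the tables are exchanged.

If $u_n\to0$, both policies eventually move in both states. Then $X_n=cy_n+wq+o(1)$ and $Y_n=cx_n+wq+o(1)$. The same argument gives $x_n,y_n\to V^*$, so both tables tend to $Q^*_w$.

*Step 5: the last case has probability zero.* Let $\mathcal N$ be a small bounded neighborhood of $(Q^*_w,Q^*_w)$ on which moving is the only greedy action. Put
$$
Z_n=Q^A_n(1,\text{move})-Q^A_n(2,\text{move})-Q^B_n(1,\text{move})+Q^B_n(2,\text{move}).
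$$
By (12), $Fx(1,\text{move})-Fx(2,\text{move})=-\kappa(x(1)-x(2))$ for every $x$. So, when the tables are in $\mathcal N$,
$$
Z_{n+1}=(1+(\kappa-1)b_n)Z_n+b_n\xi_n,
$$
where, for a deterministic $C\ge1$,
$$
\mathbb E[\xi_n|\mathcal G_n]=0,\qquad |\xi_n|\le C,\qquad \mathbb E[\xi_n^2|\mathcal G_n]\ge1/C. \tag{15}
$$
The lower bound holds because $0<q<1$ and, for small $\mathcal N$, the targets after a successful and a failed move differ by at least $w/2$. When the tables are outside $\mathcal N$, define $\xi_n=\pm1$ according to the coin $T_n$. Then (15) always holds.

Let $\mathcal E_n$ be the event that the tables lie in $\mathcal N$ from time $n$ onward. Define
$$
W_n=Z_n+\sum_{k\ge n}\theta_{n,k}\xi_k,\qquad \theta_{n,k}=b_k\prod_{l=n}^k(1+(\kappa-1)b_l)^{-1}.
$$
On $\mathcal E_n$, the sequence $Z_k$ is bounded while $\prod_l(1+(\kappa-1)b_l)$ diverges. Hence $W_n=0$ on $\mathcal E_n$.

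Put $\Sigma_n=Z_n^2+\sum_k\theta_{n,k}^2>0$. By (15), $\mathbb E[W_n^2|\mathcal G_n]\ge\Sigma_n/C$. The Azuma–Hoeffding inequality gives $\mathbb E[W_n^4|\mathcal G_n]\le C'\Sigma_n^2$, where $C'$ depends only on $C$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(W_n\ne0\mid\mathcal G_n)\ge\frac{\mathbb E[W_n^2|\mathcal G_n]^2}{\mathbb E[W_n^4|\mathcal G_n]}\ge\frac1{C^2C'} .
$$
For $n\ge N$ we have $\mathcal E_N\subseteq\mathcal E_n$, so $\mathbb P(\mathcal E_N|\mathcal G_n)\le1-1/(C^2C')$. Lévy's zero–one law now gives $\mathbb P(\mathcal E_N)=0$ for every $N$.

Finally, the formula for $(x^\circ+y^\circ)/2$ follows from $1-c=w(1-\gamma)$. ∎

The error in the values can be turned into an error in the policy. Add states $0$ and $3$ to $\mathsf M_q$. State 3 is absorbing under both actions and pays $q'\in(q_w,q)$ per step. At state 0, both actions pay nothing and remain at 0 with probability $1-q$. Otherwise, the action *enter* leads to a uniformly chosen state in $\{1,2\}$, and the action *exit* leads to 3. Since $q'<q$, entering is the only optimal action at state 0.

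**Corollary 2.** *Under the assumptions of Theorem 3, w.p.1 the iterates of DSORQL on this MDP are bounded, and both tables strictly prefer exit for all large $n$.*

*Proof.* The entries at states 1 and 2 are updated only from one another. The proofs of Lemma 4 and Theorem 3 therefore apply to them unchanged, with $G_n$ computed from these entries. In particular, $x_n$ and $y_n$ are bounded on $\{1,2\}$, and their averages over these two states tend to $q_w/(1-\gamma)$.

Now apply (6) to the full tables. It gives
$$
X_n(3)=wq'+cy_n(3)+o(G_n),
$$
and the symmetric relation for $Y_n(3)$. By Lemma 3(a), both $x_n(3)$ and $y_n(3)$ equal $q'/(1-\gamma)+o(G_n)$. It follows that
$$
X_n(0)=(c-\eta)y_n(0)+O(1)+o(G_n),
$$
and symmetrically for $Y_n(0)$. By (11), Lemma 3(a) and (4), $G_n$ is bounded. For either table, (6) then gives
$$
Q_n(0,\text{exit})-Q_n(0,\text{enter})\to\frac{\eta\,(q'-q_w)}{1-\gamma}>0. \qquad∎
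$$

The next example uses a single trajectory and refreshes the policies at every step, as in [6]. It also shows that the learned values can be lower than those of every policy.

Let $\mathsf M'$ have $S=\mathcal A=\{1,2\}$. Action $a$ leads to state $a$, with reward $1$ if $a$ is the current state and $0$ otherwise. For $2/(1+\gamma)<w<2$, put
$$
d=\frac w{2-w},\qquad m=\frac{2-w(1+\gamma)}{2(2-w)(1-\gamma)}<0,
$$
and
$$
x=\big(m+\tfrac d2,\ m-\tfrac d2\big),\qquad y=\big(m-\tfrac d2,\ m+\tfrac d2\big). \tag{16}
$$

**Theorem 4.** *Let $2/(1+\gamma)<w<2$. Run DSORQL along a trajectory of $\mathsf M'$ with uniformly random actions and step-sizes as in Lemma 1. Then $(Fx,Fy)$ is a spurious equilibrium, and the probability of converging to it tends to one as the initial tables approach it.*

*Proof.* Since $\gamma d>1$, the unique greedy policies for $Fx$ and $Fy$ are $\pi^A\equiv1$ and $\pi^B\equiv2$. The equation $x=\pi^AFy$ amounts to
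$$
d=w+(w-1)d,\qquad m+d/2=w+c\,(m-d/2),
$$
and both hold. The equation $y=\pi^BFx$ follows by symmetry. As $x\neq y$, the equilibrium is spurious.

Hold these two policies fixed. The MDP is deterministic, so every sampled update vanishes at the equilibrium. The deviation of the eight entries from it therefore obeys a homogeneous recursion $\Delta_{n+1}=(I+\beta_n\Xi(z_n))\Delta_n$.

The chain $z_n$ is irreducible and aperiodic, with uniform stationary law. The stationary mean of $\Xi$ is $(\Lambda-I)/8$, where $\Lambda$ is the linear part of the map $(Q^A,Q^B)\mapsto(F\pi^AQ^B,F\pi^BQ^A)$. Reversing the order of the two factors in this map shows that the nonzero eigenvalues of $\Lambda$ are those of $(x',y')\mapsto(L_Ay',L_Bx')$. Both $L_A$ and $L_B$ multiply constant vectors by $c$, and multiply the difference of the two coordinates by $1-w$. The eigenvalues are thus $\pm c$ and $\pm(1-w)$, all in $(-1,1)$.

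By Lemma 1, $\Delta_n=\Phi_n\Delta_1$, where the matrices $\Phi_n$ tend to zero w.p.1 and do not depend on $\Delta_1$. Let $\delta>0$ be the smallest gap between the two actions in $Fx$ and $Fy$. On the event $\|\Delta_1\|\sup_n\|\Phi_n\|<\delta/2$, the greedy policies never change, so DSORQL follows this recursion and converges. The probability of that event tends to one as $\Delta_1\to0$. ∎

**Remark 3.** Using an ordinary maximum in the relaxation term does not remove the defect. If the maximum is taken in the other table, the rule coincides with DSORQL on the one-action examples of Corollary 1. If it is taken in the table being updated, the equilibrium equations become $Q^A=wHx+(1-w)\mathcal MHx$ and its counterpart. On $\mathsf M'$, substitution shows that (16) solves them with $d=2w-1$ and $m=(1-\gamma d^2)/(2(1-\gamma))$, whenever $\gamma d>1$. By Remark 1, and Corollary 1 at $w=1$, Algorithm 1 has no spurious equilibrium. It is thus the only one of the four choices of selector and evaluator in the relaxation term that is free of them for all $w$.

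### C. Convergence of C-DSORQL

**Theorem 5.** *Consider any finite MDP, any initial tables and any $w>0$. Under (A1) or (A2), both tables of C-DSORQL converge to $Q^*_w$ w.p.1. Under (A2), moreover, w.p.1,*
$$
\|Q^A_n-Q^*_w\|+\|Q^B_n-Q^*_w\|=o(n^{-\rho})\qquad\text{for every }\rho<\min\{1/2,\ w(1-\gamma)\}.
$$

*Proof.* Put $\sigma=w(1-\gamma)$. Under (A2), take $0\le\rho<\min\{1/2,\sigma\}$.

We first note that $\pi^A_nQ^A_n=\mathcal MQ^A_n+o(g_n)$. Under (A1) this is exact. Under (A2), at most $2\sqrt n$ steps have passed since the last refresh, and they have changed the table by $O(n^{-1/2}G_n)=o(g_n)$. The same holds for table $B$. The terms multiplied by $1-w$ in (7) do not depend on the action, so
$$
\pi^A_nHx_n=\mathcal MHx_n+o(g_n),\qquad \pi^B_nHy_n=\mathcal MHy_n+o(g_n). \tag{17}
$$
By (7), we also have $X_n=w\pi^A_nHy_n+(1-w)x_n+o(g_n)$, and symmetrically for $Y_n$. Therefore (5) becomes
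$$
\begin{aligned}
x_{n+1}&=(1-wb_n)x_n+wb_n\big(\pi^A_nHy_n+o(g_n)\big),\\
y_{n+1}&=(1-wb_n)y_n+wb_n\big(\pi^B_nHx_n+o(g_n)\big).
\end{aligned} \tag{18}
$$
For large $n$, we have $wb_n\le1$. From (17),
$$
\pi^A_n(Hy_n-Hx_n)-o(g_n)\ \le\ \pi^A_nHy_n-\pi^B_nHx_n\ \le\ \pi^B_n(Hy_n-Hx_n)+o(g_n).
$$
Both outer expressions have norm at most $\gamma\|x_n-y_n\|+o(g_n)$. Subtracting the equations in (18) therefore gives
$$
\|x_{n+1}-y_{n+1}\|\le(1-\sigma b_n)\|x_n-y_n\|+b_n\,o(g_n).
$$
By Lemma 3(a), $\|x_n-y_n\|=o(g_n)$.

Now (17) gives $\pi^A_nHy_n=\mathcal MHx_n+o(g_n)$. Since $\mathcal MH$ is a $\gamma$-contraction with fixed point $V^*$,
$$
\|x_{n+1}-V^*\|\le(1-\sigma b_n)\|x_n-V^*\|+b_n\,o(g_n).
$$
Lemma 3(a) shows that $x_n$, and hence $y_n$, equals $V^*+o(g_n)$. By (7), both tables equal $Q^*_w+o(n^{-\rho}G_n)$. Finally, (4) shows that $G_n$ is bounded. ∎

**Remark 4.** Equation (18) shows that the averaged estimates follow double Q-learning at $w$ times its speed. Any $w\ge1/(2(1-\gamma))$ gives every exponent below $1/2$, and this choice needs no estimate of the self-loop probabilities. For ordinary Q-learning, the same exponents are known to be attainable by rescaling the step-size [20].

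## V. Numerical Examples

Table I evaluates the formulas of Theorems 3 and 4 at three pairs $(\gamma,w)$ used in [6]. The entries are computed from the closed forms and are not simulation results. The DSORQL columns give the mean $(x+y)/2$ of the two double estimates at the spurious limit.

**Table I.** Optimal values and values at the spurious equilibria.

| $\gamma$ | $w$ | $q$ | $V^*$ in $\mathsf M_q$ | DSORQL in $\mathsf M_q$ | $V^*$ in $\mathsf M'$ | DSORQL in $\mathsf M'$ |
|---|---|---|---|---|---|---|
| 0.999 | 1.1 | 0.99 | 990 | 909.5 | 1000 | −110.5 |
| 0.99 | 1.3 | 0.99 | 99 | 77.2 | 100 | −41.9 |
| 0.95 | 5 | 0.35 | 7 | 3.68 | 20 | not covered |

In the second row, all eight limiting entries for $\mathsf M_q$ lie between 75 and 79, while the optimal value is 99. The two tables thus look nearly in agreement although both are far from the truth. In $\mathsf M'$, all eight entries lie between $-43$ and $-39$, although no reward is negative. These examples concern the parameter values only. They do not show that the benchmark tasks in [6] have spurious equilibria.

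## VI. Conclusion

Bounded and convergent iterates do not certify that a relaxation factor is safe for DSORQL. Wrong equilibria are possible exactly for $2/(1+\gamma)\le w\le2/(1-\gamma)$, and throughout the interior of this interval they can attract almost every run. Exchanging the two tables in the relaxation term removes them and gives convergence for every $w>0$.

Almost sure failure from every initialization is proved here under independent sampling. Along a trajectory, we prove local attraction for $w<2$. The trajectory guarantee for the crossed algorithm refreshes the greedy policies at square times, and we do not know whether refreshing at every step suffices for all $w$. The deep version in [6] uses a target network in place of a second table and is not covered by this analysis.

## References

[1] C. J. C. H. Watkins and P. Dayan, "Q-learning," *Machine Learning*, vol. 8, pp. 279–292, 1992.

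[2] C. Szepesvári, "The asymptotic convergence-rate of Q-learning," in *Proc. NIPS*, 1997.

[3] H. van Hasselt, "Double Q-learning," in *Proc. NIPS*, 2010.

[4] D. Reetz, "Solution of a Markovian decision problem by successive overrelaxation," *Zeitschrift für Operations Research*, vol. 17, pp. 29–32, 1973.

[5] C. Kamanchi, R. B. Diddigi, and S. Bhatnagar, "Successive over-relaxation Q-learning," *IEEE Control Systems Letters*, vol. 4, pp. 55–60, 2020.

[6] Shreyas S. R., "Double successive over-relaxation Q-learning with an extension to deep reinforcement learning," arXiv:2409.06356, 2024.

[7] Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen, and C. Zhang, "On the estimation bias in double Q-learning," in *Proc. NeurIPS*, 2021.

[8] H. Xiong, L. Zhao, Y. Liang, and W. Zhang, "Finite-time analysis for double Q-learning," in *Proc. NeurIPS*, 2020.

[9] W. Weng, H. Gupta, N. He, L. Ying, and R. Srikant, "The mean-squared error of double Q-learning," in *Proc. NeurIPS*, 2020.

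[10] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos, "Increasing the action gap: New operators for reinforcement learning," in *Proc. AAAI*, 2016.

[11] K. Saha, H. Masoudi, X. Sheng, D. Baumann, J. Pajarinen, and A. Mustafin, "V-SHARE: Provable convergence guarantees for advantage-based algorithms," arXiv:2610.21448, 2026.

[12] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numerische Mathematik*, vol. 3, pp. 147–168, 1961.

[13] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[14] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[15] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

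[16] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 32, pp. 395–427, 1996.

[17] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Transactions on Automatic Control*, vol. 42, pp. 674–690, 1997.

[18] M. Fiedler and V. Pták, "On matrices with non-positive off-diagonal elements and positive principal minors," *Czechoslovak Mathematical Journal*, vol. 12, pp. 382–400, 1962.

[19] G. E. Coxson, "The P-matrix problem is co-NP-complete," *Mathematical Programming*, vol. 64, pp. 173–178, 1994.

[20] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning," arXiv:1905.06265, 2019.
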